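\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\title{Exit-time control on the half-line without uniform ellipticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study semilinear parabolic equations arising in the drift control of a diffusion up to its exit from the half-line. The volatility $\sigma$ is positive and locally H\"older continuous in the domain and bounded over compact sets of positive states. It may degenerate at the origin, at infinity and at the horizon. For bounded Lipschitz boundary data and locally H\"older Hamiltonians of natural growth, we obtain a bounded classical solution with bounded gradient under either of two explicit conditions on $\sigma^{-2}$. The first is uniform local finiteness of a speed measure, and the second is boundedness of a Wiener-type series. For solvability with all such data, the first condition is also necessary when $\sigma$ is comparable to a time-independent function, and the second is necessary when $\sigma^2$ is an $A_2$ weight in space, uniformly in time.
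\end{abstract}

\maketitle

\section{Introduction}

In models of ruin, default or extinction, a controller steers a positive quantity until it reaches zero or a fixed horizon expires. A feedback policy is computed from the gradient of a solution to the Hamilton--Jacobi--Bellman (HJB) equation, so one wants a classical solution whose gradient is bounded on the whole domain. In many such models the noise becomes weak near zero or near the horizon. This paper asks how much noise is needed for such a solution to exist.

Our starting point is a theorem of Zawisza \cite[Theorem 3.1]{Z}. It provides the solution when the volatility $\sigma$ is Lipschitz continuous, bounded and bounded away from zero, the Hamiltonian is Lipschitz in the unknown and its gradient, and the expected truncated exit time is Lipschitz in the initial state. For uniformly parabolic equations, much of this can be relaxed by classical methods: see Ladyzhenskaya, Solonnikov and Ural'tseva \cite{LSU} and, in one dimension, Kruzhkov \cite{Kru}. We claim no novelty in that case. Kruzhkov's gradient estimate needs no smoothness of the coefficients, but it uses the Bernstein--Nagumo condition $|H|\le\sigma^2\psi(|p|)$ on the Hamiltonian. Already for $H=1$, this forces $\sigma$ to be bounded away from zero. Andrews and Clutterbuck \cite{AC} found sharp criteria for a different kind of degeneracy, in which the diffusion coefficient depends on the gradient.

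For linear time-homogeneous equations without uniform ellipticity, interior classical regularity is established by Chen, Huang, Song and Zhu \cite{CHSZ}, Ekstr\"om, Janson and Tysk \cite{EJT} and Ruf \cite{Ruf}. For weighted equations, Dong and Phan \cite{DP} prove Lipschitz estimates in divergence form when the coefficients depend on one spatial variable, and Cho, Fang and Phan \cite{CFP} prove a Harnack inequality in nondivergence form. In exit-time control, Calvia, Cappa, Gozzi and Priola \cite{CCGP} treat half-spaces of Hilbert spaces. Bai and Miao \cite{BM} obtain classical solutions for an affine model with degenerate controlled volatility and convex terminal cost.

To our knowledge, the following results are new.
\begin{enumerate}
\item The conclusion of Zawisza's theorem holds under either of two integral conditions on $\sigma^{-2}$, called S) and W) below. Apart from them, $\sigma$ need only be positive, locally H\"older continuous and bounded over compact sets of positive states. No hypothesis on exit times is made, and the Hamiltonian may grow like $1+|u|+|p|+\sigma^2p^2$.
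\item Condition S) is necessary and sufficient for solvability with all such data when $\sigma$ is comparable to a time-independent function. The same holds for W) when $\sigma^2(\cdot,t)$ is an $A_2$ weight uniformly in $t$.
\item It suffices that $\sigma^{-2}$ lie uniformly locally in the space-time Lorentz space $L^{2,2/3}$, and the index $2/3$ cannot be increased. For $\sigma^2=x^\alpha(T-t)^\gamma$ with $\alpha,\gamma\ge0$, the exact range of solvability is $\alpha<1$, $\alpha+\gamma\le1$.
\end{enumerate}
Outside the two classes in (2), we give sufficient conditions and necessary conditions, but no characterization. As in \cite{Z}, the volatility is not controlled.

We bound the gradient by estimating the meeting time of two copies of the state process. This principle is well known, and it is the probabilistic form of doubling the variables; see \cite{Kru} and Porretta and Priola \cite{PP}. What we add are bounds for the meeting time that use neither ellipticity constants nor a modulus of continuity of $\sigma$, and that allow any bounded drift. Their proofs borrow an energy argument of Nash type and an iteration of De Giorgi type. The necessity proof uses preservation of convexity, for which see Janson and Tysk \cite{JT}.

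Section 2 describes the problem. Section 3 states the main theorems and proves existence. Section 4 deals with necessity, and Section 5 gives criteria and examples. The standard facts that we quote are listed in the Appendix.

\section{Problem description}

Put
\[
Q:=(0,\infty)\times[0,T),\qquad \partial_pQ:=(\{0\}\times[0,T])\cup([0,\infty)\times\{T\}),\qquad
\cL:=D_t+\tfrac12\sigma^2(x,t)D_x^2 .
\]
Consider the state equation $dX_s=b(X_s,s,\alpha_s)\,ds+\sigma(X_s,s)\,dB_s$, where the control takes values in a compact set $A$. The process is stopped on reaching $\partial_pQ$. With running reward $l$, discount rate $-c$ and final reward $\beta$, the HJB equation is
\begin{equation}\label{HJB}
\cL u+\max_{\alpha\in A}\bigl(b(x,t,\alpha)D_xu+c(x,t,\alpha)u+l(x,t,\alpha)\bigr)=0\ \text{ in }Q,\qquad u=\beta\ \text{ on }\partial_pQ .
\end{equation}
Following \cite{Z}, we study the more general problem
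\begin{equation}\label{P}
\cL u+H(D_xu,u,x,t)=0\ \text{ in }Q,\qquad u=\beta\ \text{ on }\partial_pQ .
\end{equation}
A solution is called \emph{regular} if $u\in\mathcal C^{2,1}(Q)\cap\mathcal C(\overline Q)$ and both $u$ and $D_xu$ are bounded. The standing assumptions are as follows.

\begin{itemize}
\item[{\bf C1)}] The function $\sigma:Q\to(0,\infty)$ is H\"older continuous on compact subsets of $Q$ and bounded on $[1/n,n]\times[0,T)$ for each $n$.
\item[{\bf C2)}] The function $\beta$ is bounded and Lipschitz continuous on $\partial_pQ$.
\item[{\bf C3)}] The function $H$ is H\"older continuous on compact subsets of $\R^2\times Q$, and for some $K\ge1$
\[
|H(p,u,x,t)|\le K\bigl(1+|u|+|p|+\sigma^2(x,t)p^2\bigr).
\]
\end{itemize}

Write $I(x,r):=(x-r,x+r)\cap(0,\infty)$ and $r_k:=2^{-k}$. With the convention $1/\infty=0$, define
\begin{gather*}
\vartheta(x,t,r):=\sup\Bigl\{h\in[0,T-t]:\ \int_t^{t+h}\Bigl(\int_{I(x,r)}\sigma^{-2}(z,s)\,dz\Bigr)^{-1}ds\le r\Bigr\},\\
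\cW(x,t):=\sum_{k\ge0}2^k\vartheta(x,t,r_k).
\end{gather*}
The number $\vartheta(x,t,r)$ is the time scale on which the noise moves the state across $I(x,r)$. It is nondecreasing in $r$, and of order $r^2$ for small $r$ when $\sigma=1$. By C1), the integrand in its definition is bounded in $s$. Hence $\vartheta>0$, and if $\vartheta<T-t$, then the integral equals $r$ at $h=\vartheta$.

Uniform ellipticity will be replaced by one of two conditions.
\begin{itemize}
\item[{\bf S)}] $\displaystyle M:=\sup_{x>0}\int_{I(x,1)}\ \sup_{0\le t<T}\sigma^{-2}(z,t)\,dz<\infty$.
\item[{\bf W)}] $\displaystyle\sup_Q\cW<\infty$.
\end{itemize}
For time-independent $\sigma$, condition S) says that unit intervals have uniformly bounded speed measure. Both conditions hold if $\sigma$ is bounded away from zero, and neither implies the other (Remark \ref{independent}). In particular, assumptions A1)--A3) of \cite{Z} imply all of ours, after replacing $\sigma$ by $|\sigma|$.

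\section{Main result}

\begin{thm}\label{main}
Assume C1)--C3) and at least one of S), W). Then \eqref{P} has a regular solution $u$. Under S), $|D_xu|$ is bounded by a constant depending only on $K,T,\beta,M$. Under W),
\begin{equation}\label{pointwise}
|D_xu(x,t)|\le C_1\exp\bigl(CK\,\cW(x,t)\bigr),\qquad (x,t)\in Q,
\end{equation}
where $C$ is absolute and $C_1$ depends only on $K,T,\beta$. The regular solution is unique if $H$ is Lipschitz in $(p,u)$ on bounded subsets of $\R^2$, uniformly in $(x,t)$.
\end{thm}

We call $\sigma$ \emph{admissible} if \eqref{P} has a regular solution for all $\beta$ and $H$ satisfying C2) and C3).

\begin{thm}\label{iff}
Assume C1).
\begin{enumerate}
\item[(a)] Suppose that $\sigma(x,t)/\sigma(x,0)$ is bounded and bounded away from zero on $Q$. Then $\sigma$ is admissible if and only if S) holds.
\item[(b)] Suppose that, for some constant $A_0$, all $t\in[0,T)$ and all intervals $I\subset(0,\infty)$ with $|I|\le2$,
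\begin{equation}\label{A2}
\int_I\sigma^2(z,t)\,dz\int_I\sigma^{-2}(z,t)\,dz\le A_0|I|^2 .
\end{equation}
Then $\sigma$ is admissible if and only if W) holds.
\end{enumerate}
In either case, if the condition fails, then there is a bounded $f\in\mathcal C^\infty(Q)$ such that \eqref{P} with $H=f(x,t)$ and $\beta=0$ has no regular solution.
\end{thm}

Theorem \ref{iff} is proved in Section 4. The proof of Theorem \ref{main} follows five propositions about a pair of diffusions on the whole line.

In Propositions \ref{exit}--\ref{apriori}, the function $\sigma$ is continuous on $\R\times[0,T']$ and lies between two positive constants. These constants will not enter any estimate. The drift $b(z,s)$ is Borel, with $|b|\le K$ and $K\ge1$. Fix $t<T'$ and $x<y$, and put $\eps:=y-x$. Let $X,Y$ be independent weak solutions of
\[
dZ_s=b(Z_s,s)\,ds+\sigma(Z_s,s)\,dB_s
\]
with $X_t=x$ and $Y_t=y$. With $\inf\emptyset=\infty$, define
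\[
\zeta:=T'\wedge\inf\{s\ge t:X_s=Y_s\},\quad
\varrho_s:=|X_s-x|\vee|Y_s-x|,\quad
\tau_r:=\inf\{s\ge t:\varrho_s\ge r\}.
\]
For a stopping time $\eta$ with $t\le\eta\le\zeta$ and an interval $J$, put
\[
\Delta(\eta):=\eps+2K\,\E(\eta-t),\qquad m_s(J):=\int_J\sigma^{-2}(z,s)\,dz .
\]

\begin{prop}\label{exit}
For every such $\eta$ and every $r>0$,
\[
\E(Y_\eta-X_\eta)\le\Delta(\eta),\qquad P(\tau_r\le\eta)\le\Delta(\eta)/r .
\]
\end{prop}

\begin{proof}
The first bound follows from $|b|\le K$. For the second, we may assume that $x=0$ and $\eps<r$. On the triangle $-r\le z_1\le z_2\le r$, let
\[
\Phi(z_1,z_2):=r^2-(r+z_1)(r-z_2).
\]
There $\Phi\ge0$ and $|D_{z_1}\Phi|+|D_{z_2}\Phi|\le2r$. Also, $\Phi=r^2$ when $z_1=-r$ or $z_2=r$, and $\Phi(0,\eps)=r\eps$. Since $\Phi$ is affine in each variable and $\langle X,Y\rangle=0$, It\^o's formula gives
\[
r^2P(\tau_r\le\eta)\le\E\,\Phi(X_{\eta\wedge\tau_r},Y_{\eta\wedge\tau_r})\le r\eps+2rK\,\E(\eta-t).\qedhere
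\]
\end{proof}

The next proposition is the estimate needed under S).

\begin{prop}\label{meetS}
Suppose that $\sigma^{-2}(z,s)\le\rho(z)$, where $\rho$ is continuous and $\int_{x-1}^{x+1}\rho\le M'$. Then there is a stopping time $\eta\in[t,\zeta]$ with
\[
\Delta(\eta)+P(\eta<\zeta)\le C(K,M')\,\eps .
\]
\end{prop}

\begin{proof}
Put $\Lambda:=e^{2KM'}$. For $j\ge1$, let $E_j:=\{z:r_{j+1}\le|z-x|<r_j\}$ and $\mu_j:=\int_{E_j}\rho$. Let $U_j\le T'$ be the supremum of
\[
\E\int_{t'}^{\zeta}\mathbf 1_{\{r_{j+1}\le\varrho_s<r_j\}}\,ds
\]
over all starting times $t'$ and all ordered starting positions of the pair, the centre $x$ in $\varrho$ being kept fixed. We claim that
\begin{equation}\label{Uj}
U_j\le256\Lambda^3r_j\mu_j .
\end{equation}

Write $r=r_j$. By the strong Markov property, it suffices to consider starting positions with $\varrho_{t'}\le r$. On $[x-2r,x+2r]$, choose $\psi$ with
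\[
\psi'(z)=2\int_{x-2r}^z\mathbf 1_{E_j}(w)\rho(w)\exp\Bigl(2K\int_w^z\rho\Bigr)dw .
\]
Then $0\le\psi'\le2\Lambda\mu_j$ and $\frac12\sigma^2\psi''+b\psi'\ge\mathbf 1_{E_j}$ almost everywhere. By It\^o's formula, each of $X,Y$ spends an expected time of at most $8r\Lambda\mu_j$ in $E_j$ before $\tau_{2r}\wedge\zeta$.

On the same interval, let
\[
\phi_+(z):=\int_{x-2r}^z\exp\Bigl(2K\int_{x-2r}^w\rho\Bigr)dw,\qquad
\phi_-(z):=\int_z^{x+2r}\exp\Bigl(2K\int_w^{x+2r}\rho\Bigr)dw .
\]
These functions are nonnegative and satisfy $\frac12\sigma^2\phi_\pm''\ge K|\phi_\pm'|$. Thus $\phi_+(X)\phi_-(Y)$ is a submartingale up to $\tau_{2r}\wedge\zeta$. Its initial value is at least $r^2$, it never exceeds $(4r\Lambda)^2$, and it vanishes at $\tau_{2r}$ if $\tau_{2r}\le\zeta$. Hence $P(\tau_{2r}\le\zeta)\le1-(4\Lambda)^{-2}$. Restarting at $\tau_{2r}$, we get
\[
U_j\le16r\Lambda\mu_j+\bigl(1-(4\Lambda)^{-2}\bigr)U_j,
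\]
which is \eqref{Uj}.

Return to the original starting point, and put $\eta_k:=\zeta\wedge\tau_{r_k}$ and $\Delta_k:=\Delta(\eta_k)$. Before $\eta_k$ we have $0<\varrho_s<r_k$. The strong Markov property, Proposition \ref{exit} and \eqref{Uj} give
\[
\Delta_k\le\eps+2K\sum_{j\ge k}P(\tau_{r_{j+1}}\le\zeta)\,U_j\le\eps+C'\sum_{j\ge k}\mu_j\Delta_{j+1}=:F_k,
\]
where $C'=1024K\Lambda^3$. Now $F_k\le(1+C'\mu_k)F_{k+1}$ and $F_k\to\eps$. Therefore $\Delta_1\le\eps e^{C'M'}$. Take $\eta=\eta_1$, and note that $P(\eta_1<\zeta)\le2\Delta_1$ by Proposition \ref{exit}.
\end{proof}

Under W) there need not be a time-independent majorant of $\sigma^{-2}$, so we construct a test function that depends on time.

\begin{prop}\label{move}
Let $\ell>0$, $J=(y-2\ell,y+2\ell)$, $t<t'\le T'$ and $\kappa=\int_t^{t'}ds/m_s(J)$. Then
\[
P\Bigl(\sup_{t\le s\le t'}|Y_s-y|<\ell\Bigr)\le14\,\frac{\ell+K(t'-t)}{\kappa}.
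\]
\end{prop}

\begin{proof}
Choose a smooth function $a$ on $\overline J\times[t,t']$ with $\sigma^2/4\le a\le\sigma^2/2$. Then choose a smooth function $\lambda(s)$, vanishing near $t'$, with
\[
0\le\lambda(s)\le\Bigl(\int_J\frac{dz}{a(z,s)}\Bigr)^{-1},\qquad\int_t^{t'}\lambda\ge\frac\kappa5 .
\]
Put $\phi(z):=1-(z-y)^2/(2\ell)^2$, and let $G$ solve
\[
G_s+aG_{zz}+\lambda\phi=0\quad\text{in }J\times[t,t')
\]
with zero lateral and terminal values. The data vanish near $t'$, so $G$ is smooth on the closed rectangle. By the maximum principle, $G\ge0$. The function $w=G_{zz}$ vanishes on the parabolic boundary and satisfies $w_s+(aw)_{zz}=-\lambda\phi''\ge0$. Hence $w\le0$, that is, $G$ is concave in $z$.

Put $e(s):=\int_JG_z^2\,dz$ and $V(s):=\int_J|G_{zz}|\,dz$. Integration by parts and the Cauchy--Schwarz inequality give
\[
\tfrac12e'=\int_JaG_{zz}^2\,dz+\lambda\int_J\phi\,G_{zz}\,dz\ge\lambda V(V-1).
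\]
Since $G_z(\cdot,s)$ has a zero, $e\le|J|V^2$. So $e'\ge0$ whenever $e\ge|J|$. As $e(t')=0$, it follows that $e\le|J|$ throughout. Consequently
\[
0\le G\le\tfrac12\int_J|G_z|\,dz\le2\ell .
\]

For $|z-y|\le\ell$, concavity now gives $|G_z|\le2$ and $G_s+\frac12\sigma^2G_{zz}\le-\lambda\phi\le-\frac34\lambda$. Let $\eta$ be the first time at which $|Y-y|=\ell$, capped at $t'$. It\^o's formula yields
\[
\tfrac34\,\E\int_t^\eta\lambda\,ds\le2\ell+2K(t'-t).
\]
On the event in the statement, the integral is at least $\kappa/5$.
\end{proof}

\begin{prop}\label{meetW}
Let $T'\ge t_1\ge t_2\ge\dots\ge t$. Suppose that, for each $k$, either $t_k=T'$ or
\[
\int_t^{t_k}\frac{ds}{m_s((x-2r_k,x+2r_k))}\ge r_k .
\]
Put $\theta_k:=2^k(t_k-t)$ and $\Theta:=\sum_{k\ge1}\theta_k$. Then there is a stopping time $\eta\in[t,\zeta]$ with
\[
\Delta(\eta)+P(\eta<\zeta)\le Ce^{CK\Theta}\eps,
\]
where $C$ is absolute.
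\end{prop}

\begin{proof}
Set
\[
\eta_k:=\zeta\wedge\tau_{r_k}\wedge t_k,\qquad p_k:=P(\eta_k<\zeta),\qquad\Delta_k:=\Delta(\eta_k),
\]
and let $\delta:=10^{-5}$ and $C_0:=1+8/\delta$.

{\bf Step I.} We show that
\begin{equation}\label{good}
K\theta_k\le\delta\quad\Longrightarrow\quad r_kp_k\le C_0\Delta_k .
\end{equation}
Write $r=r_k$, and let $q(s):=P(s<\zeta\wedge\tau_r)$, a nonincreasing function. By Proposition \ref{exit},
\[
p_k\le\Delta_k/r+q(t_k).
\]
Since $q(T')=0$, we may assume that $t_k<T'$.

Let $\kappa(s):=\int_t^sds'/m_{s'}((x-2r,x+2r))$, and let $s_*$ minimize $2\delta\kappa(s)-K(s-t)$ on $[t,t_k]$. Comparison with $s=t$ gives $2\delta\kappa(s_*)\le K\theta_kr\le\delta r$. Hence
\[
\kappa(s_*)\le r/2,\qquad K(s-s_*)\le2\delta\bigl(\kappa(s)-\kappa(s_*)\bigr)\quad\text{for }s\in[s_*,t_k].
\]
As $\kappa(t_k)\ge r$, for $j\ge1$ we can define $s_j\in(s_*,t_k]$ by $\kappa(s_j)=\kappa(s_*)+2^{-j}r$. Then
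\begin{equation}\label{steps}
\kappa_j:=\kappa(s_j)-\kappa(s_{j+1})=2^{-j-1}r,\qquad K(s_j-s_{j+1})\le4\delta\kappa_j .
\end{equation}

Split the event $\{s_{j+1}<\zeta\wedge\tau_r\}$ according to the size of $Y_{s_{j+1}}-X_{s_{j+1}}$. The part on which this distance exceeds $\delta\kappa_j$ has probability at most $\Delta_k/(\delta\kappa_j)$. This follows from Proposition \ref{exit}, applied to $\eta_k\wedge s_{j+1}$.

On the other part, restart the pair at time $s_{j+1}$ from its position $(x',y')$, and put $\ell:=\kappa_j/100$. If $s_j<\zeta$, then one of two things happens.
\begin{itemize}
\item The process $Y$ stays in $(y'-\ell,y'+\ell)$ during $[s_{j+1},s_j]$. Since $(y'-2\ell,y'+2\ell)\subset(x-2r,x+2r)$, Proposition \ref{move} and \eqref{steps} bound the conditional probability by $0.14+56\delta$.
\item The process $Y$ reaches distance $\ell$ from $y'$, and hence distance at least $\ell/2$ from $x'$, by time $\zeta\wedge s_j$. Proposition \ref{exit} and \eqref{steps} bound the conditional probability by $9\delta\kappa_j/(\ell/2)=1800\delta$.
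\end{itemize}
The two bounds add up to less than $1/4$. Therefore
\[
q(s_j)\le\frac{2^{j+1}\Delta_k}{\delta r}+\frac14\,q(s_{j+1}),\qquad j\ge1 .
\]
Iterating and using $q\le1$, we obtain $q(t_k)\le q(s_1)\le8\Delta_k/(\delta r)$. This proves \eqref{good}.

{\bf Step II.} We have $\eta_{k+1}\le\eta_k\le t_k$, and $\eta_{k+1}=\eta_k$ on $\{\eta_{k+1}=\zeta\}$. Thus
\begin{equation}\label{increment}
p_k\le p_{k+1},\qquad\E(\eta_k-\eta_{k+1})\le2\theta_k\,r_{k+1}p_{k+1}.
\end{equation}
Put $\Gamma_k:=\max\{\Delta_k,\,r_kp_k/C_0\}$. By \eqref{increment}, $\Delta_k\le(1+4C_0K\theta_k)\Gamma_{k+1}$. If $K\theta_k\le\delta$, then $\Gamma_k=\Delta_k$ by \eqref{good}. If $K\theta_k>\delta$, then
\[
r_kp_k/C_0\le2\Gamma_{k+1}\le(1+K\theta_k/\delta)\Gamma_{k+1}.
\]
In both cases $\Gamma_k\le(1+4C_0K\theta_k)\Gamma_{k+1}$. When $r_k\le\eps$, we have $\eta_k=t$ and $\Gamma_k=\eps$. Hence
\begin{equation}\label{Gamma}
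\Gamma_k\le\eps\,e^{4C_0K\Theta},\qquad k\ge1,
\end{equation}
and $\eta=\eta_1$ has the required property.
\end{proof}

We now pass from meeting times to increments of solutions. The quadratic term is removed by the usual exponential substitution.

\begin{prop}\label{apriori}
Let $v$ be continuous on $\R\times[0,T']$, periodic in space, and of class $W^{2,1}_4$ on bounded rectangles. Suppose that $|v|\le N$, that $v(\cdot,T')$ is $N$-Lipschitz, and that
\begin{equation}\label{ineq}
|\cL v|\le N+K|D_xv|+K\sigma^2|D_xv|^2\quad\text{a.e.}
\end{equation}
Then there is a Borel drift $b$ with $|b|\le K$ such that, for the associated pair and every stopping time $\eta\in[t,\zeta]$,
\[
|v(y,t)-v(x,t)|\le2Ne^{4KN}\bigl(\Delta(\eta)+P(\eta<\zeta)\bigr).
\]
\end{prop}

\begin{proof}
Write $\cL v=-\xi\,(N+K|D_xv|+K\sigma^2|D_xv|^2)$ with $\xi$ Borel and $|\xi|\le1$. Take $b:=K\xi\operatorname{sgn}D_xv$, so that
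\[
|\cL v+bD_xv|\le N+K\sigma^2|D_xv|^2 .
\]
Let $Z_s:=\pm\bigl(v(Y_s,s)-v(X_s,s)\bigr)$. By the It\^o--Krylov formula and independence, the drift of $Z$ is at least $-2N\,ds-K\,d\langle Z\rangle_s$. Since $|Z|\le2N$, the drift of $e^{2KZ}$ is at least $-4KNe^{4KN}ds$. It follows that
\[
Z_t\le\frac{e^{2KZ_t}-1}{2K}\le e^{4KN}\bigl(\E|Z_\eta|+2N\,\E(\eta-t)\bigr).
\]
On $\{\eta=\zeta\}$, either $X_\eta=Y_\eta$ or $\eta=T'$, so $|Z_\eta|\le N(Y_\eta-X_\eta)$. By Proposition \ref{exit}, $\E|Z_\eta|\le N\Delta(\eta)+2NP(\eta<\zeta)$. Finally, $2\E(\eta-t)\le\Delta(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
{\bf Step I} (approximation). For large $n$, put
\[
T_n:=T-1/n,\qquad R_n:=(1/n,n)\times[0,T_n),\qquad H_n:=(-n)\vee(H\wedge n).
\]
Let $\beta_0(t):=\beta(0,t)$ and $g(x):=\beta(x,T)-\beta(0,T)$. Since $g(0)=0$, there are uniformly bounded, uniformly Lipschitz functions $g_n\in\mathcal C_c^\infty(1/n,n)$ that converge locally uniformly to $g$. Consider
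\[
\cL v_n=-\beta_0'-H_n(D_xv_n,v_n+\beta_0,x,t)\quad\text{in }R_n,
\]
with zero lateral values and $v_n(\cdot,T_n)=g_n$.

Insert in the right-hand side any function that is continuous on $\overline{R_n}$ together with its $x$-derivative, and solve the linear problem. By F1) of the Appendix, this defines a continuous map of that function space into a compact subset of itself. Schauder's fixed point theorem gives a solution $v_n\in W^{2,1}_4(R_n)$. By F2), the function $u_n:=v_n+\beta_0$ is a classical solution of $\cL u_n+H_n(D_xu_n,u_n,x,t)=0$ in $R_n$.

Let $N_0$ bound the boundary values of all $u_n$, and put $\psi(t):=(2+N_0)e^{2K(T-t)}-1$. We claim that $|u_n|<\psi$. Otherwise, take the largest time at which $\pm u_n$ touches $\psi$. At the contact point $D_xu_n=0$ and $\pm\cL u_n\le\psi'=-2K(1+|u_n|)$, contrary to C3). Thus $v_n$ satisfies \eqref{ineq} with a constant $N=N(K,T,\beta)$. We enlarge $N$ so that it also bounds $|u_n|$, $|v_n|$ and $|g_n'|$.

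{\bf Step II} (gradient bound). Extend $v_n$ by odd reflections, and $\sigma|_{\overline{R_n}}$ by even reflections, at $1/n$ and $n$. This gives periodic functions on $\R\times[0,T_n]$ to which Proposition \ref{apriori} applies with $T'=T_n$. For $x\in(1/n,n)$ and $r\le1$, the extended coefficient satisfies
\[
m_s((x-r,x+r))\le2\int_{I(x,r)}\sigma^{-2}(z,s)\,dz,
\]
where the original $\sigma$ appears on the right.

Under W), Proposition \ref{meetW} therefore applies with
\[
t_k=T_n\wedge\bigl(t+\vartheta(x,t,2r_k)\bigr),\qquad\Theta\le2\cW(x,t).
\]
Under S), Proposition \ref{meetS} applies with $M'=2M$, where $\rho$ is the maximum over $s\le T_n$ of the extended $\sigma^{-2}$. Letting $y\downarrow x$ in Proposition \ref{apriori}, we obtain the gradient bounds of the theorem for $u_n$, uniformly in $n$.

{\bf Step III} (passage to the limit). On each compact subset of $Q$, the truncation of $H$ is inactive for large $n$, and $\cL u_n$ is uniformly bounded. The interior estimates F2) give uniform H\"older bounds, first for $u_n$ and $D_xu_n$, and then for $D_x^2u_n$ and $D_tu_n$. A subsequence converges in $\mathcal C^{2,1}$ on compact subsets of $Q$. Its limit $u$ solves the equation and inherits the bounds on $u_n$ and $D_xu_n$.

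The gradient bound gives $|u(x,t)-\beta_0(t)|\le Cx$. So $u$ attains its boundary values on $\{0\}\times[0,T]$. Now fix $x_0>0$ and $0<d<x_0/2$. By C1) and C3), $\sigma$ and $\cL u_n$ are bounded on $[x_0-d,x_0+d]\times[0,T_n)$, uniformly for large $n$. The maximum principle on this rectangle gives
\[
|u_n(x,t)-u_n(x_0,T_n)|\le Nd+2Nd^{-2}(x-x_0)^2+C_{x_0,d}\,(T_n-t).
\]
Let $n\to\infty$, then $(x,t)\to(x_0,T)$, and finally $d\to0$. This shows that $u(x,t)\to\beta(x_0,T)$.

{\bf Step IV} (uniqueness). Under the Lipschitz assumption, the difference $w$ of two regular solutions satisfies $|\cL w|\le L(|w|+|D_xw|)$ for some $L>0$. For $d>0$, put $\psi:=d(1+x)e^{3L(T-t)}$. If $w\ge\psi$ somewhere, there is a contact point in $Q$ with largest time, because $w$ is bounded and vanishes on $\partial_pQ$. At that point $\cL w\le-3L\psi$, whereas $|\cL w|\le2L\psi$. Hence $w<\psi$. Let $d\to0$ and exchange the two solutions.
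\end{proof}

\begin{rem}
The gradient iteration of \cite{Z} also extends, under two further hypotheses: the series $\cW$ converges uniformly on $Q$, and $H$ is globally Lipschitz in $(p,u)$, uniformly in $(x,t)$. As in \cite{Z}, use Bielecki's weighted norm
\[
\|v\|_\gamma:=\sup_Qe^{-\gamma(T-t)}(|v|+|D_xv|).
\]
Let $v$ be the regular solution for $\beta=0$ and $H=f(x,t)$, where $f$ is locally H\"older continuous and $|f|\le e^{\gamma(T-t)}$. Its approximations, with $g_n=0$, satisfy $|v_n|\le e^{\gamma(T-t)}/\gamma$. It\^o's formula with $b=0$, stopped at the time $\eta_k$ of Proposition \ref{meetW}, together with \eqref{increment} and \eqref{Gamma}, gives
\[
e^{-\gamma(T-t)}|v_n(y,t)-v_n(x,t)|\le2\E(\eta_k-t)+\frac{2p_k}\gamma\le C\eps\Bigl(\sum_{j\ge k}\theta_j+\frac{2^k}\gamma\Bigr).
\]
Choosing first $k$ and then $\gamma$ large makes $\|v\|_\gamma$ as small as we wish, uniformly in $f$. Now let $u^0=0$, and let $u^{i+1}$ be the regular solution of $\cL u^{i+1}+H(D_xu^i,u^i,x,t)=0$ with boundary values $\beta$. For large $\gamma$ we get $\|u^{i+1}-u\|_\gamma\le\frac12\|u^i-u\|_\gamma$.
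\end{rem}

We end the section with the application to the control problem.

\begin{prop}
Assume C1), C2) and one of S), W). Let $b,c,l$ be bounded and continuous on $Q\times A$, and H\"older continuous on compact subsets of $Q$ uniformly in $\alpha$. Then \eqref{HJB} has exactly one regular solution.
\end{prop}

\begin{proof}
The difference of two maxima is at most the maximum of the absolute differences. Hence the Hamiltonian in \eqref{HJB} satisfies C3) and is uniformly Lipschitz in $(p,u)$. Apply Theorem \ref{main}.
\end{proof}

\section{Necessity of the conditions}

The quantity $\vartheta$ is built from spatial harmonic means of $\sigma^2$. Its counterpart for arithmetic means is
\begin{gather*}
\vartheta_*(x,t,r):=\sup\Bigl\{h\in[0,T-t]:\ \int_t^{t+h}\!\!\int_{I(x,r)}\sigma^2(z,s)\,dz\,ds\le\frac{r^3}{200}\Bigr\},\\
\cW_*(x,t):=\sum_{k\ge0}2^k\vartheta_*(x,t,r_k).
\end{gather*}
The following necessary conditions require neither of the structural assumptions in Theorem \ref{iff}.

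\begin{thm}\label{nec}
Assume C1). Suppose that, for each bounded $f\in\mathcal C^\infty(Q)$, the problem
\begin{equation}\label{lin}
\cL u+f=0\ \text{ in }Q,\qquad u=0\ \text{ on }\partial_pQ
\end{equation}
has a regular solution. Then:
\begin{enumerate}
\item[(i)] $\sup_{x>0}\int_{I(x,1)}\rho<\infty$ for every continuous $\rho$ with $0<\rho(x)\le\sigma^{-2}(x,t)$ on $Q$;
\item[(ii)] $\sup_Q\cW_*<\infty$.
\end{enumerate}
\end{thm}

For (ii) we need a lower gradient bound. For $t<s<T$, let $P^n_{t,s}\phi:=w(\cdot,t)$, where $\cL w=0$ in $(1/n,n)\times[0,s)$ and $w(z,\cdot)=\phi(z)$ on the parabolic boundary. Fix a smooth even function $\omega$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

\begin{prop}\label{lower}
Assume C1), and let $\phi$ be smooth on $[1/n,n]$. Then
\[
\min\phi'\le D_xP^n_{t,s}\phi\le\max\phi'.
\]
If moreover $1/n<x<x+r<n$, $\phi'(z)=\omega((z-x)/r)$ and $s-t\le\vartheta_*(x,t,r)$, then $D_xP^n_{t,s}\phi(x)\ge1/2$.
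\end{prop}

\begin{proof}
Suppose first that $\sigma$ is smooth and that $\phi$ is affine near both endpoints. Then $w$ is smooth on the closed rectangle, and $w_{zz}=0$ on the lateral sides. So $v=w_z$ solves
\[
v_t+(\tfrac12\sigma^2v_z)_z=0
\]
with Neumann conditions. The maximum principle gives $\min\phi'\le v\le\max\phi'$. Applied to $v_z$, it shows that $v(\cdot,t)$ is nondecreasing, or nonincreasing, whenever $\phi'$ is.

Suppose also that $0\le\phi'\le1$ and that $\phi'=0$ on an interval $J$ of length $r$ with closure in $(1/n,n)$. With $\chi(z):=\operatorname{dist}(z,\R\setminus J)$,
\[
\frac d{dt}\int_Jv^2\chi^2\,dz=\int_J\sigma^2\bigl(v_z^2\chi^2+2vv_z\chi\chi'\bigr)dz\ge-\int_J\sigma^2\,dz .
\]
Since $\int_J\chi^2=r^3/12$, we get
\begin{equation}\label{cacc}
\inf_Jv(\cdot,t)^2\le\frac{12}{r^3}\int_t^s\!\!\int_J\sigma^2\,dz\,ds'.
\end{equation}

These conclusions extend to the general case by approximation. Approximate $\sigma$ uniformly by smooth functions with bounded H\"older norms. Replace $\phi'$ by $\phi'\circ\pi$, where $\pi$ is a smooth nondecreasing self-map of $[1/n,n]$, constant near each endpoint and equal to the identity outside shrinking neighbourhoods of the endpoints. Then use F3).

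For the last assertion, write $\phi(z)=z-\phi_+(z)-\phi_-(z)$, where
\[
\phi_\pm'(z)=(1-\phi'(z))\mathbf 1_{\{\pm(z-x)>0\}}.
\]
The function $v_+:=D_xP^n_{t,s}\phi_+$ is nonnegative and nondecreasing. By \eqref{cacc} with $J=(x,x+r)$, we have $v_+(x)^2\le12/200$, so $v_+(x)\le1/4$. If $x-r>1/n$, the symmetric argument gives $D_xP^n_{t,s}\phi_-(x)\le1/4$. Otherwise $\phi_-$ is constant on $[1/n,n]$. Since $P^n_{t,s}$ fixes affine functions, the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
(i) Suppose that the supremum is infinite. By subdivision, for each $j$ there is a compact interval $J_j\subset(0,\infty)$ with $|J_j|\le j^{-2}$ and $\int_{J_j}\rho=3j$. As $\rho$ is locally bounded, these intervals leave every compact subset of $(0,\infty)$. We keep a pairwise disjoint subsequence.

Cut $J_j$ into three consecutive intervals of $\rho$-mass $j$, and call the outer ones $J_j^0$ and $J_j^1$. Choose a smooth $f=f(x)$ with values in $[0,1]$ and with $f=i$ on $J_j^i$, $i=0,1$. Let $u$ be a regular solution of \eqref{lin}, with $|D_xu|\le L$, and let $j>4L$.

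On $J_j^i$, take $\psi$ with $\psi''=\rho/2$, with $\psi'=-j/4$ and $\psi'=j/4$ at the left and right endpoints, and with $\min\psi=0$. Then $0\le\psi\le1/j$ and $\frac12\sigma^2\psi''\le\frac14$. Each of the functions
\[
w:=\pm\bigl(u-i(T-t)\bigr)-\psi-(T-t)/3
\]
satisfies $\cL w>0$ on $J_j^i\times[0,T)$ and has negative outward derivative on the lateral sides. Its maximum is therefore attained at $t=T$, and so $w\le0$. Thus $u(\cdot,0)\le T/3+1/j$ on $J_j^0$, and $u(\cdot,0)\ge2T/3-1/j$ on $J_j^1$. This gives $T/3-2/j\le Lj^{-2}$, which is false for large $j$.

(ii) Suppose that $\cW_*$ is unbounded. The terms with $k<j$ contribute at most $2^jT$ to the series. So there are points $(x_j,t_j)\in Q$ and integers $k_j\ge j$ with
\[
\sum_{k=j}^{k_j}2^k\vartheta_*(x_j,t_j,r_k)\ge4^j .
\]
On a compact subset of $Q$ we have $\vartheta_*\le Cr^2$ for small $r$, so $\cW_*$ is locally bounded. We may therefore restrict $j$ to a subsequence along which $x_j\to0$, or $x_j\to\infty$, or $t_j\to T$.

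Fix $j$. Let $F_k$ be the set of $s\in(t_j,T)$ for which $k$ is the largest index in $[j,k_j]$ with $s-t_j<\vartheta_*(x_j,t_j,r_k)$. The sets $F_k$ are disjoint intervals, possibly empty, and summing a geometric series gives $\sum_k2^k|F_k|\ge4^j/2$. Choose smooth functions $\lambda_k\ge0$ on $[0,T]$, $j\le k\le k_j$, with sum $1$ and with $\int_{F_k}\lambda_k\ge|F_k|/2$. Put
\[
f_j(z,s):=\sum_{k=j}^{k_j}\lambda_k(s)\,\frac{\int_0^z\omega((y-x_j)/r_k)\,dy}{\int_0^\infty\omega((y-x_j)/r_k)\,dy}.
\]
In the case $t_j\to T$, multiply $f_j$ by a smooth function of $s$ with values in $[0,1]$ that equals $1$ for $s\ge t_j$ and $0$ for $s\le2t_j-T$. The denominators above are at most $4r_k$. With $T_n=T-1/n$, Proposition \ref{lower} gives
\begin{equation}\label{gain}
\liminf_{n\to\infty}\int_{t_j}^{T_n}D_xP^n_{t_j,s}[f_j(\cdot,s)](x_j)\,ds\ge\sum_k\frac{2^k}8\cdot\frac{|F_k|}2\ge\frac{4^j}{32}.
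\end{equation}

On each compact subset of $Q$, all but finitely many $f_j$ are constant. Hence $f:=\sum_j2^{-j}f_j$ is smooth on $Q$. It takes values in $[0,1]$, and $\sup_sf(z,s)\to0$ as $z\to0$. Let $u$ be a regular solution of \eqref{lin} for this $f$. The maximum principle, with the barrier from the uniqueness proof, gives $0\le u\le T-t$.

On $R_n=(1/n,n)\times[0,T_n)$, define
\[
w_n(x,t):=\int_t^{T_n}P^n_{t,s}[f(\cdot,s)](x)\,ds .
\]
By Duhamel's principle, $\cL(u-w_n)=0$. On the parabolic boundary of $R_n$ we have $w_n(x,t)=\int_t^{T_n}f(x,s)\,ds$, and therefore $|u-w_n|\le o(1)+Tx/n$ there. By the maximum principle, the same bound holds in $R_n$. Interior estimates now give $D_xw_n\to D_xu$ at each point of $Q$.

The function $f-2^{-j}f_j$ is nondecreasing in space, so its contribution to $D_xw_n$ is nonnegative by Proposition \ref{lower}. By \eqref{gain}, $D_xu(x_j,t_j)\ge2^j/32$. This contradicts the regularity of $u$.
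\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
Sufficiency is Theorem \ref{main}. It remains to derive S) or W) from the hypothesis of Theorem \ref{nec}.

In case (a), apply part (i) with $\rho$ equal to a small multiple of $\sigma^{-2}(\cdot,0)$. This function is comparable to $\sup_t\sigma^{-2}(\cdot,t)$, so S) holds.

In case (b), choose an integer $i$ with $2^i\ge800A_0$. For $r\le1$, condition \eqref{A2} gives
\[
\int_{I(x,r)}\sigma^2(z,s)\,dz\le4A_0r^2\Bigl(\int_{I(x,2^{-i}r)}\sigma^{-2}(z,s)\,dz\Bigr)^{-1}.
\]
The integral of the right-hand side over $t\le s\le t+\vartheta(x,t,2^{-i}r)$ is at most $r^3/200$. Thus $\vartheta(x,t,2^{-i}r)\le\vartheta_*(x,t,r)$, and so $\cW\le2^i(T+\cW_*)$. Now W) follows from part (ii).
\end{proof}

\section{Integrability criteria and examples}

\begin{prop}\label{criteria}
Assume C1). Each of the following conditions implies W), and hence admissibility:
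\begin{enumerate}
\item[(a)] $\sup_{x>0}\|\sigma^{-2}\|_{L^q(0,T;L^p(I(x,1)))}<\infty$ for some $p,q\in(1,\infty]$ with $1/p+1/q<1$;
\item[(b)] $\sup_{x>0}\|\sigma^{-2}\|_{L^{2,2/3}(I(x,1)\times(0,T))}<\infty$.
\end{enumerate}
There is a function $\sigma$ satisfying C1) that is not admissible, although (b) holds with $L^{2,\nu}$ in place of $L^{2,2/3}$ for every $\nu>2/3$.
\end{prop}

\begin{proof}
By the Cauchy--Schwarz inequality in time, $\vartheta=\vartheta(x,t,r)$ satisfies
\begin{equation}\label{CS}
\vartheta^2\le r\int_t^{t+\vartheta}\!\!\int_{I(x,r)}\sigma^{-2}\,dz\,ds .
\end{equation}
Under (a), H\"older's inequality gives $\vartheta^{1+1/q}\le Cr^{2-1/p}$ for $r\le1$. Since $2-1/p>1+1/q$, the series $\cW$ converges uniformly and is bounded.

Under (b), let $g$ be the restriction of $\sigma^{-2}$ to $I(x,1)\times(0,T)$, and let $g^{**}$ be as in the Appendix. Put $\theta_k:=2^k\vartheta(x,t,r_k)$ and $v_k:=2r_k\vartheta(x,t,r_k)$. By \eqref{CS}, $\theta_k\le2r_kg^{**}(v_k)$. Since $v_k=2r_k^2\theta_k$, this implies
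\[
\theta_k^3\le2v_k\,g^{**}(v_k)^2 .
\]
The intervals $(v_k/2,v_k)$ are disjoint and $g^{**}$ is nonincreasing. Hence
\[
\cW(x,t)=\sum_k\theta_k\le C\int_0^\infty\bigl(v^{1/2}g^{**}(v)\bigr)^{2/3}\frac{dv}v,
\]
which proves W).

For the last assertion, take
\[
\sigma^2(x,t):=x\log(e+1/x)+t\log^2(e+1/t),
\]
the second term being $0$ at $t=0$. For large $\lambda$, the set $\{\sigma^{-2}>\lambda\}$ lies in a rectangle with sides $C/(\lambda\log\lambda)$ and $C/(\lambda\log^2\lambda)$. Thus $g^{**}(v)\le Cv^{-1/2}\log^{-3/2}(1/v)$ for small $v$, uniformly in $x$. This gives the bound in $L^{2,\nu}$ for every $\nu>2/3$.

On the other hand, let $r$ be small, $x\le r$, and $h=c_0r/\log(1/r)$ with $0<c_0\le1$. Then $\int_0^h\int_{I(x,r)}\sigma^2\le Cc_0r^3$, with $C$ absolute. For a small fixed $c_0$ we get $\vartheta_*(x,0,r)\ge c_0r/\log(1/r)$. Since $\sum1/k$ diverges, $\cW_*(x,0)\to\infty$ as $x\to0$. By Theorem \ref{nec}, $\sigma$ is not admissible.
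\end{proof}

\begin{prop}\label{power}
Let $\sigma^2(x,t)=x^\alpha(T-t)^\gamma$ with $\alpha,\gamma\ge0$. Then $\sigma$ is admissible if and only if $\alpha<1$ and $\alpha+\gamma\le1$.
\end{prop}

\begin{proof}
For $\alpha\ge1$, apply Theorem \ref{nec}(i) with $\rho(x)=T^{-\gamma}x^{-\alpha}$. For $\alpha<1$, condition \eqref{A2} holds, so we must decide when $\cW$ is bounded.

We have $\int_{I(x,r)}z^{-\alpha}dz\le Cr^{1-\alpha}$, and the two sides are comparable when $x\le r$. With $d:=T-t$, the integral $\int_t^{t+h}(T-s)^\gamma ds$ is comparable to $hd^\gamma$ for $h\le d$. Therefore
\[
\sup_{x>0}\cW(x,t)\asymp\sum_{k\ge0}\min\bigl\{2^kd,\ 2^{-k(1-\alpha)}d^{-\gamma}\bigr\}\asymp d^{(1-\alpha-\gamma)/(2-\alpha)},
\]
with constants depending on $\alpha,\gamma,T$. This is bounded for $0<d\le T$ exactly when $\alpha+\gamma\le1$.
\end{proof}

\begin{rem}\label{independent}
The coefficient $\sigma^2=T-t$ satisfies W) but not S). The coefficient $\sigma^2=x\log^2(e+1/x)$ satisfies S) but not W), because $\vartheta(x,0,r)\asymp r/\log(1/r)$ for small $r$ and $x\le r$.
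\end{rem}

\section*{Appendix}

\subsection*{Function spaces}
The space $W^{2,1}_4$ consists of the functions $v$ with $v,D_xv,D_x^2v,D_tv\in L^4$. For a measurable $g\ge0$, put
\[
g^{**}(v):=\frac1v\sup_{|E|\le v}\int_Eg,\qquad
\|g\|_{L^{2,\nu}}:=\Bigl(\int_0^\infty\bigl(v^{1/2}g^{**}(v)\bigr)^\nu\frac{dv}v\Bigr)^{1/\nu}.
\]

\subsection*{Linear equations}
Let $R$ be a bounded rectangle, and let $\sigma$ be positive and H\"older continuous on $\overline R$. The parabolic boundary consists of the lateral sides and the terminal side. We use the following facts about $\cL v=f$; see \cite[Chapter II, Lemma 3.3, and Chapter IV, \S\S5, 9, 10]{LSU} and \cite[Chapter 3]{Fr}.
\begin{itemize}
\item[{\bf F1)}] For $f\in L^4(R)$, zero lateral data and smooth compactly supported terminal data, there is a unique solution in $W^{2,1}_4(R)$. It depends continuously on $f$. The $W^{2,1}_4(R)$ norm controls H\"older norms of $v$ and $D_xv$ on $\overline R$.
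\item[{\bf F2)}] On subrectangles at a positive distance from the parabolic boundary, the $W^{2,1}_4$ norm of a solution is controlled by $\sup|v|+\sup|f|$. If $f$ is H\"older continuous, the solution is classical there, and H\"older norms of $D_tv$ and $D_x^2v$ are controlled by $\sup|v|$ and a H\"older norm of $f$.
\item[{\bf F3)}] For H\"older continuous $f$ and continuous boundary data, there is a unique classical solution that is continuous on $\overline R$. If the boundary data and $\sigma$ converge uniformly, the latter with bounded H\"older norms, then the solutions and their $x$-derivatives converge locally uniformly away from the parabolic boundary. If $\sigma$ and the data are smooth and compatible to all orders at the corners, then the solution is smooth on $\overline R$.
\end{itemize}

\subsection*{Probabilistic framework}
A stochastic differential equation with bounded Borel drift and a bounded, continuous, uniformly positive diffusion matrix has a weak solution that is unique in law and strong Markov \cite[Theorem 7.2.1]{SV}. This applies to the pair $(X,Y)$ in Section 3. For each of $X$ and $Y$, It\^o's formula holds for functions that are locally in $W^{2,1}_4$ \cite[Theorem 2.10.1]{Kry}.

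\end{document}
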